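# Geodesic Obstructions to Butterfly Compression of the Manifold Harmonic Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a flat torus, the matrix of the first $m$ Laplace–Beltrami eigenfunctions has a butterfly factorization of cost $\mathcal O(m\log m)$ when its columns are grouped by wave vector. We ask whether a curved surface admits an equally good grouping. We consider smooth closed surfaces, with any eigenbasis, any balanced tree on the columns, and any shape-regular tree on the rows. The tolerance is small and fixed, the number of points per wavelength is large and fixed, and cost is the size of the dense transfer matrices. If the surface has conjugate points, every such factorization costs at least $c\,m(\log m)^{3/2}$. If its geodesic flow has positive Liouville entropy, as in negative curvature, the cost is at least $m^{1+c}$. Hence, among surfaces with nonnegative Euler characteristic or without focal points, only the flat ones attain $\mathcal O(m\log m)$ at every tolerance.

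## 1. Introduction

The speed of the Fast Fourier Transform can be traced to a property of submatrices. A box of points and a box of frequencies of reciprocal sizes interact through a block of bounded numerical rank. Butterfly factorizations [4, 12] turn this complementary low-rank property into an algorithm.

Beckman, Potter, and O'Neil [2] apply them to the manifold harmonic transform (MHT)
$$f(x_i)=\sum_{k=1}^m c_k\varphi_k(x_i),\qquad i=1,\dots,n,$$
where the $\varphi_k$ are Laplace–Beltrami eigenfunctions of a surface $\mathcal M$. Since a general surface has no wave vectors, they group the columns of the matrix $\Phi_{ik}=\varphi_k(x_i)$ by eigenvalue. On the flat torus they prove a cost of $\mathcal O(n+m^{5/3})$, whereas grouping by wave vector is quasilinear. They suggest that other trees may lower the complexity, and point to work on learning such trees from the matrix [17].

This raises a geometric question. *On which surfaces does some grouping of the eigenfunctions behave like the grouping by wave vector?*

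We know of no earlier lower bound for the MHT that holds for all groupings. The rank obstruction in [2, Section 5] concerns annuli of frequencies, and disappears when the columns are reordered. The optimality guarantees of [13] concern approximation within the butterfly format. The closest results in spirit are two characterizations of flatness. Toth and Zelditch [18] use uniformly bounded eigenfunctions and assume quantum integrability. Greilhuber and Speciel [7] use sparsity of triple products of eigenfunctions.

In this work, we show that the geodesic flow obstructs all groupings at once. The results hold for smooth closed surfaces, balanced frequency trees, and shape-regular space trees (Definition 2.1), for a sufficiently small fixed tolerance and sufficiently many points per wavelength.

| Surface | Cost of the dense transfer matrices | Result |
|---|---|---|
| flat | $\mathcal O(m\log m)$ for a suitable basis and tree | Lemma 2.2 (essentially known) |
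| positive Liouville entropy | at least $m^{1+c}$ for all bases and trees | Theorem 5.2 |
| conjugate points | at least $c\,m(\log m)^{3/2}$ for all bases and trees | Theorem 5.4 |

The second row includes all negatively curved surfaces, embedded surfaces of every genus in $\mathbb R^3$ [3], and metrics arbitrarily close to the round sphere [15]. The third includes every metric on the sphere and every non-flat metric on the torus.

The proofs associate to each group of eigenfunctions a density on phase space which is almost invariant under the geodesic flow. Low rank forces this density to occupy only a few short arcs of directions above each point. We then count pairs of nearby geodesics belonging to the same group. Both exponential instability and focusing produce more such pairs than the ranks allow.

**Notation.** The surface $\mathcal M$ is smooth, closed, connected, and scaled to have area one. The $\varphi_k$ form any orthonormal eigenbasis, possibly complex and depending on $m$, with eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of the nonnegative Laplacian $\Delta$. The $\varepsilon$-rank $r_\varepsilon(\tau,\nu)$ is the least rank of a matrix within $\varepsilon\le1$ of the block $\Phi(\tau,\nu)$ in every entry. Constants in $\lesssim$ never depend on $m$, the level, the eigenbasis, or the particular trees.

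## 2. The butterfly factorization with arbitrary frequency trees

We first specify the factorizations under study. Let $L=\lfloor\log_4m\rfloor$.

**Definition 2.1.** Points and trees are *$(C_0,\eta)$-admissible* if the following hold for $0\le j\le L$.

1. The surface is partitioned into Borel patches $P_i\ni x_i$ of diameter at most $\eta m^{-1/2}$. We identify a set of rows with the union of its patches.
2. The frequency tree has root $\{1,\dots,m\}$, and each internal node is the disjoint union of at most four children. Nodes $\nu$ at depth $j$ satisfy $|\nu|\le C_04^{-j}m$.
3. The level of the space tree paired with depth $j$ consists of cells $\tau$ of diameter at most $C_02^jm^{-1/2}$ and area $|\tau|\ge4^j/(C_0m)$.

The first condition can be met with $n=\mathcal O(m/\eta^2)$ points. The second places no restriction on which eigenfunctions are grouped together. Binary trees are included by taking every other level. The lower bounds use the conditions only for $j\le L/2$, where the eigenvalue tree of [2] satisfies the second by Weyl's law with remainder $\mathcal O(\sqrt\lambda)$.

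There are at most $C_0m$ blocks at each depth. The transfer matrix of a block of rank $r$ has $r$ columns and at least $r$ rows [2, Section 2]. A factorization whose blocks are accurate to $\varepsilon$ therefore stores at least
$$\mathcal C_\varepsilon=\sum_{j=0}^L\ \sum_{(\tau,\nu)\text{ at depth }j}r_\varepsilon(\tau,\nu)^2$$
numbers. We call this its *cost*. We also write
$$S_j=1+\frac1m\sum_{(\tau,\nu)\text{ at depth }j}r_\varepsilon(\tau,\nu)^2 .$$

The flat case is essentially [2, Theorem 5.3].

**Lemma 2.2.** *If $\mathcal M$ is flat, there are an eigenbasis and a frequency tree, satisfying condition 2 with a constant depending only on $\mathcal M$, such that $\mathcal C_\varepsilon=\mathcal O(m\log m)$ for each fixed $\varepsilon$ and every space tree satisfying condition 3.*

*Proof.* On a torus, take the characters $e^{i\xi\cdot x}$ and a quadtree in $\xi$. Let $(x_0,\xi_0)$ belong to a block. Up to unimodular row and column factors, its entries are $e^{i(\xi-\xi_0)\cdot(x-x_0)}$. The phase is bounded, so Taylor expansion bounds the $\varepsilon$-rank independently of $m$.

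A flat Klein bottle is doubly covered by a flat torus. It has an eigenbasis whose elements are combinations of at most two characters, exchanged by the deck transformation. Label each element by one of its characters. Each block is then a sum of two blocks of the previous type. ∎

## 3. Phase space densities

We now attach a classical density to each node of the frequency tree. Let $h=\lambda_m^{-1/2}$, so that $4\pi h^2m\to1$ by Weyl's law. Delete from every node the indices with $h^2\lambda_k<1/4$. Let $\Pi_\nu$ be the orthogonal projection onto the span of the remaining $\varphi_k$, $k\in\nu$.

Let $S\mathcal M$ be the unit cotangent bundle, with the Sasaki distance and the Liouville probability measure $dz$. The base point of $z$ is $x(z)$. Writing nonzero covectors as $sz$, we have $dx\,d\xi=2\pi s\,ds\,dz$. The geodesic flow $G_t$ is extended by $G_t(sz)=sG_tz$.

Fix finitely many isothermal charts, a subordinate partition of unity $\theta_\alpha$, and cutoffs $0\le\zeta_\alpha\le1$ in these charts equal to one near $\operatorname{supp}\theta_\alpha$. In a chart with metric $w|dx|^2$, we identify $L^2(w\,dx)$ with $L^2(dx)$ through multiplication by $\sqrt w$. Let
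$$\psi^\alpha_{x,\xi}(y)=(\pi h)^{-1/2}e^{-|y-x|^2/2h+i\xi\cdot y/h}.$$
Take a smooth $0\le\chi\le1$ supported in $[0.3,1.2]$ and equal to one on $[0.4,1.1]$. The Husimi density of $\nu$ is
$$p_\nu(x,\xi)=\chi(|\xi|)\sum_\alpha\theta_\alpha(x)\,\|\Pi_\nu\zeta_\alpha\psi^\alpha_{x,\xi}\|^2 .$$
It is nonnegative and additive over children, and $\sum_\nu p_\nu\le1$ at each depth.

We have $\int p_\nu a=(2\pi h)^2\operatorname{Tr}(\Pi_\nu A)$, where $A$ is an anti-Wick quantization of $\chi a$. The symbol calculus, functional calculus, and Egorov's theorem [20] give the following standard facts, for a fixed integer $N$.

First, at each depth,
$$\sum_\nu p_\nu(sz)=1-o(1)\quad\text{uniformly for }0.6\le s\le0.9. \tag{3.1}$$

Second, if $a$ has bounded derivatives and is supported over $\operatorname{supp}\theta_\alpha$, then
$$\int p_\nu a=(2\pi h)^2\operatorname{Tr}\big(\Pi_\nu\zeta_\alpha\operatorname{Op}(a)\zeta_\alpha\big)+\mathcal O(h\|a\|_{C^N}), \tag{3.2}$$
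where $\operatorname{Op}$ is Weyl quantization in the chart. The same holds for any smooth $a=a(x)$ on $\mathcal M$, with the operator replaced by multiplication by $a$.

Third, since $\Pi_\nu$ commutes with $e^{it\sqrt\Delta}$,
$$\Big|\int p_\nu\,(a\circ G_t-a)\Big|\le Che^{C|t|}\|a\|_{C^N}. \tag{3.3}$$
Here the norm is taken over $0.3\le|\xi|\le1.2$. The dependence on $t$ follows by iterating the estimate for $|t|\le1$.

We work only near the root of the frequency tree. Put
$$R=2^j,\qquad\delta=2^{-j},\qquad\kappa=m^{5c_0},$$
and assume, in all the lemmas below, that $m$ is large and
$$R\le m^{c_0},\qquad S_j\le m^{c_0}. \tag{3.4}$$
We choose $c_0>0$ so small that every error of the form $h\kappa^{\mathcal O(1)}$ below is at most $h^{1/2}$, and that $h^{1/2}\le\delta^{10}$. We call such errors *negligible*.

Let $\mu_\nu$ be the image of $p_\nu\,dx\,d\xi$ under $sz\mapsto z$. Our main object is the *pair measure* on $S\mathcal M\times S\mathcal M$,
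$$\Gamma_j=4^j\sum_{\nu\text{ at depth }j}\mu_\nu\times\mu_\nu .$$
Applying (3.3) in each variable shows that, for bounded $t,t'$ and smooth $F$,
$$\Gamma_j\big(F\circ(G_t\times G_{t'})\big)=\Gamma_j(F)+\mathcal O(hR^4\|F\|_{C^{2N}}). \tag{3.5}$$

## 4. Rank analysis

We next translate the ranks at depth $j$ into information about $p_\nu$. For each block, choose an $\varepsilon$-approximation of least rank, and extend its columns to functions constant on each patch. Let $V_{\tau\nu}$ be the orthogonal projection in $L^2(\tau)$ onto their span. Put
$$V_\nu=\bigoplus_\tau V_{\tau\nu},\qquad\mathcal E(\tau,\nu)=\sum_{k\in\nu}\int_\tau|\varphi_k|^2 .$$
By Cauchy–Schwarz, $\sum_\nu\operatorname{Tr}V_\nu\lesssim m\sqrt{S_j}$. From now on $\eta$ is sufficiently small in terms of $\mathcal M$ and $C_0$.

The first lemma removes the sample points from the problem.

**Lemma 4.1.** *With $\varepsilon_1=\varepsilon+C\eta$,*
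$$\sum_\nu\operatorname{Tr}\big(\Pi_\nu(I-V_\nu)\big)\le\varepsilon_1^2m,\qquad\sum_{\tau,\nu}\mathcal E(\tau,\nu)^2\lesssim mS_j .$$

*Proof.* Take $f\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$. Then $f(h^2\Delta)$ fixes $\varphi_1,\dots,\varphi_m$. The $x$-gradient of its kernel is $\mathcal O\big(h^{-3}(1+\operatorname{dist}(x,y)/h)^{-6}\big)$; see [5]. For $x\in P_i$, Cauchy–Schwarz gives
$$\sum_{k\in\nu}|\varphi_k(x)-\varphi_k(x_i)|^2\lesssim\eta^2\int h^{-2}\Big(1+\frac{\operatorname{dist}(x,y)}h\Big)^{-6}\sum_{k\in\nu}|\varphi_k(y)|^2\,dy .$$
Let $D(\tau,\nu)$ be the integral of the left side over $\tau$. Then
$$D(\tau,\nu)\lesssim\eta^2\sum_{\tau'}\Big(1+\frac{\operatorname{dist}(\tau,\tau')}{Rh}\Big)^{-4}\mathcal E(\tau',\nu).$$
By condition 3, this matrix in $(\tau,\tau')$ has bounded row and column sums. Hence $\sum D\lesssim\eta^2m$ and $\sum D^2\lesssim\eta^4\sum\mathcal E^2$.

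The triangle inequality gives
$$\Big(\sum_{k\in\nu}\|(I-V_{\tau\nu})1_\tau\varphi_k\|^2\Big)^{1/2}\le\varepsilon\sqrt{|\tau||\nu|}+\sqrt{D(\tau,\nu)} .$$
Taking the $\ell^2$ norm over blocks proves the first claim.

By Bessel's inequality, $\sum_k\|V_{\tau\nu}1_\tau\varphi_k\|^2\le r_\varepsilon(\tau,\nu)$. Thus $\mathcal E\le r_\varepsilon+2\varepsilon^2|\tau||\nu|+2D$, where $|\tau||\nu|\lesssim1$. Take $\ell^2$ norms and absorb the last term to obtain the second claim. ∎

This yields our only upper bound on the pair measure.

**Lemma 4.2.** *For $\delta\le\rho\le1$,*
$$\Gamma_j\{(z,z'):\operatorname{dist}(x(z),x(z'))\le\rho\}\lesssim\rho^2S_j .$$

*Proof.* Applying (3.2) to a bump function gives
$$\mu_\nu\{z:x(z)\in B(y,2\rho)\}\lesssim h^2\sum_{\tau\subset B(y,4\rho)}\mathcal E(\tau,\nu)+h^{1/2}.$$
The measure in the lemma is at most $CR^2\rho^{-2}$ times the square of the left side, integrated in $y$ and summed over $\nu$.

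The sum on the right has $\mathcal O(\rho^2m/R^2)$ terms. Each cell occurs in it for a set of $y$ of area $\mathcal O(\rho^2)$. By Cauchy–Schwarz, the measure is therefore
$$\lesssim\rho^2h^4m\sum\mathcal E^2+R^4\rho^{-2}h .$$
Now apply Lemma 4.1. ∎

The spaces $V_{\tau\nu}$ may change arbitrarily from one cell to the next. We show that $\Pi_\nu$ cannot follow such changes. The argument is a form of velocity averaging [6].

For a kernel $B$ in a chart, write
$$B^\sharp(X,v)=hB(X+hv/2,\,X-hv/2).$$
This change of variables preserves $L^2$ norms. Let $\omega_\kappa(X)=\kappa^2\omega(\kappa X)$, where $\omega\in C_c^\infty(\mathbb R^2)$ is even and nonnegative with integral one. Convolutions are taken in $X$.

**Lemma 4.3.** *Let $b_\alpha=\theta_\alpha(X)\Pi_\nu^\sharp$. For any fixed $C$,*
$$\|b_\alpha-\omega_\kappa*b_\alpha\|^2_{L^2(|v|\le CR)}\lesssim R\kappa^{-2/5}|\nu| .$$

*Proof.* Let $E(x,y)=\sum_{k\in\nu}\varphi_k(x)\overline{\varphi_k(y)}$ and $b=\theta_\alpha(X)w(X)E^\sharp$. For $|v|\le CR$ we have $b_\alpha=(1+\mathcal O(Rh))b$, so it suffices to treat $b$.

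The eigenvalue equation in isothermal coordinates gives
$$\nabla_X\cdot\nabla_vE^\sharp=-\frac h2\Big(\big(w(x)-w(y)\big)\sum_{k\in\nu}\lambda_k\varphi_k(x)\overline{\varphi_k(y)}\Big)^\sharp .$$
Put $L_0=\kappa^{2/5}\ge CR$. On $|v|\le2L_0$ we have $|w(x)-w(y)|\lesssim hL_0$. Orthonormality and $h^2\lambda_k\le1$ then bound the $L^2$ norm of the right side by $CL_0\sqrt{|\nu|}$. They also bound the norms of $E^\sharp$ and $\nabla_vE^\sharp$ by $C\sqrt{|\nu|}$. Thus
$$\|\nabla_X\cdot\nabla_vb\|_{L^2(|v|\le2L_0)}\lesssim L_0\sqrt{|\nu|}.$$

Take the Fourier transform in $X$, with dual variable $\mathbf k$. The last estimate controls $\mathbf k\cdot\nabla_v\hat b$. On lines in the $v$-plane parallel to $\mathbf k$, apply
$$\sup_{[-L_0,L_0]}|F|^2\lesssim L_0^{-1}\int_{-L_0}^{L_0}|F|^2+L_0\int_{-L_0}^{L_0}|F'|^2 .$$
This gives
$$\int_{|\mathbf k|\ge L_0^2}\int_{|v|\le CR}|\hat b|^2\lesssim R\big(L_0^{-1}+L_0\cdot L_0^{-4}\cdot L_0^2\big)|\nu|=2R\kappa^{-2/5}|\nu| .$$
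For $|\mathbf k|\le L_0^2$, use $|1-\hat\omega(\mathbf k/\kappa)|^2\lesssim L_0^4/\kappa^2=\kappa^{-2/5}$. ∎

We can now replace $V_\nu$ by a function on phase space, namely its mollified Berezin symbol.

**Lemma 4.4.** *There are smooth functions $a_\nu:T^*\mathcal M\to[0,1]$ with $|\nabla_\xi a_\nu|\lesssim R$, and with $C^N$ norm $\mathcal O(\kappa^N)$ on $|\xi|\le1.2$, such that*
$$\sum_\nu\int a_\nu\lesssim\sqrt{S_j},\qquad\sum_\nu\int p_\nu(1-a_\nu)\le\pi\varepsilon_1^2+o(1).$$

*Proof.* Work in chart $\alpha$, with the cells near $\operatorname{supp}\theta_\alpha$. Let $|\tau|_0$ be the coordinate area of $\tau$, and pick $x_\tau\in\tau$. Set
$$\sigma_\tau(\xi)=|\tau|_0^{-1}\big\|V_{\tau\nu}\big(1_\tau e^{i\xi\cdot(x-x_\tau)/h}\big)\big\|^2\in[0,1].$$
Each derivative in $\xi$ costs a factor $\mathcal O(R)$. By Plancherel's theorem, $\int\sigma_\tau\,d\xi=(2\pi h)^2\operatorname{Tr}V_{\tau\nu}/|\tau|_0$. Define
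$$a^\alpha(X,\xi)=\sum_\tau\sigma_\tau(\xi)\int_\tau\omega_\kappa(X-x)\,dx,\qquad a_\nu=\sum_\alpha\theta_\alpha a^\alpha .$$
The pointwise bounds follow, as does $\int a_\nu\lesssim h^2\operatorname{Tr}V_\nu$. Only the last inequality of the lemma remains.

Consider the mollified Weyl symbol of $V_\nu$,
$$\tilde a^\alpha(X,\xi)=\sum_\tau\iint_{\tau\times\tau}\omega_\kappa\Big(X-\frac{x+y}2\Big)V_{\tau\nu}(x,y)\,e^{-i\xi\cdot(x-y)/h}\,dx\,dy .$$
Replacing the factor $\omega_\kappa$ by $|\tau|_0^{-1}\int_\tau\omega_\kappa(X-x)\,dx$ changes that factor by $\mathcal O(\kappa^3Rh)$, and turns $\tilde a^\alpha$ into $a^\alpha$. Moreover,
$$\sum_\tau\iint|V_{\tau\nu}|\lesssim\sum_\tau|\tau|\,r_\varepsilon(\tau,\nu)^{1/2}\lesssim(R^2S_j)^{1/4}\le\kappa .$$
So $\tilde a^\alpha-a^\alpha$ is negligible, and $\|\theta_\alpha\tilde a^\alpha\|_{C^N}\lesssim\kappa^{N+3}$.

In the variables $(X,v)$, the kernel of $\operatorname{Op}(\theta_\alpha\tilde a^\alpha)$ is $\theta_\alpha\,(\omega_\kappa*V_\nu^\sharp)$. By (3.2), up to a negligible error,
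$$\int p_\nu a_\nu=(2\pi h)^2\sum_\alpha\langle\omega_\kappa*b_\alpha,V_\nu^\sharp\rangle .$$

The function $V_\nu^\sharp$ is supported in $|v|\lesssim R$ and has norm at most $(\operatorname{Tr}V_\nu)^{1/2}$. We may therefore remove the mollifier using Lemma 4.3. For $x,y$ in one cell, the values of the $\theta_\alpha$ at the respective coordinate midpoints sum to $1+\mathcal O(Rh)$. Hence
$$\sum_\alpha\langle\omega_\kappa*b_\alpha,V_\nu^\sharp\rangle=\operatorname{Tr}(\Pi_\nu V_\nu)+\mathcal O\Big(\big(R\kappa^{-2/5}|\nu|\operatorname{Tr}V_\nu\big)^{1/2}\Big).$$
By (3.4), these errors sum over $\nu$ to $\mathcal O(R^{1/2}\kappa^{-1/5}S_j^{1/4}m)=\mathcal O(\kappa^{-1/20}m)$.

Finally, $\int p_\nu=(2\pi h)^2|\nu|+\mathcal O(h)$ and $(2\pi h)^2m\to\pi$. Lemma 4.1 gives the result. ∎

## 5. Complexity analysis

Lemma 4.4 confines $p_\nu$ to a small union of arcs of length about $\delta$ in the fibers of $S\mathcal M$. By invariance, this confinement also holds at times $T$ and $-T$. Together the two constraints force $p_\nu$ to fill a substantial part of a small parallelepiped, whose volume is determined by Jacobi fields.

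Let $K$ be the Gaussian curvature. For $z\in S\mathcal M$ and $T>0$, let $Y_\pm$ solve the Jacobi equation
$$Y''+K(x(G_tz))\,Y=0,\qquad Y_\pm(\pm T)=0,\qquad Y_\pm'(\pm T)=1 .$$
We call $z$ *$(T,\Lambda,\Theta)$-good* if $|Y_\pm(0)|\le\Lambda$, $|Y_\pm'(0)|\le\Lambda$, and $|Y_-(T)|\ge\Theta$.

**Lemma 5.1.** *There are constants $C_1,C_2\ge1$, depending only on $\mathcal M$, with the following property. Fix $\gamma>0$ and suppose $\varepsilon_1^2\le\gamma/25$. Let $\mathcal G$ be a Borel set of $(T,\Lambda,\Theta)$-good vectors of measure at least $\gamma$, where $\Lambda\ge1$ and*
$$(\Lambda+\Theta^{-1}+e^T)^{C_1}\le R .$$
*Let $\mathcal N$ be the set of pairs at distance less than $C_2\Lambda\delta$ from a common point of $\mathcal G$. Then*
$$\Gamma_j(\mathcal N)\gtrsim\Lambda\Theta\,\delta^2/S_j .$$

*Proof.* Divide $[0.6,0.9]$ into $R$ equal intervals $I$. Divide each fiber of $S\mathcal M$ into $R$ equal arcs, measurably in the base point. For a label $\ell=(\nu,I)$, put
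$$q_\ell(z)=\frac1{|I|}\int_Ip_\nu(sz)\,ds,\qquad f_\ell(z)=\frac1{2\Lambda\delta}\int_{-\Lambda\delta}^{\Lambda\delta}q_\ell(G_tz)\,dt .$$
Both functions take values in $[0,1]$, and $\sum_\ell f_\ell=R(1-o(1))$ by (3.1).

*Step 1: confinement.* Let $W_\ell$ be the union of the arcs containing some $z$ with $a_\nu(sz)\ge1/2$ for some $s\in I$. Each such pair of an arc and an interval yields a disk in the fiber, of radius comparable to $\delta$, on which $a_\nu\ge1/4$. These disks have bounded overlap. By Lemma 4.4,
$$\sum_\ell|W_\ell|\lesssim R\sum_\nu\int a_\nu\lesssim R\sqrt{S_j}. \tag{5.1}$$

Outside $W_\ell$ we have $1\le2(1-a_\nu(sz))$ for all $s\in I$. Since $|I|=0.3/R$ and $2\pi s\ge1.2\pi$,
$$\sum_\ell\int f_\ell\,(1-1_{W_\ell}\circ G_{\pm T})\,dz\le\frac{2R}{0.36\pi}\sup_{|t|\le T+1}\sum_\nu\int p_\nu(1-a_\nu\circ G_t).$$
By (3.3) and Lemma 4.4, this is at most $R(5.6\,\varepsilon_1^2+o(1))$, provided $C_1$ is large. Therefore the functions
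$$g_\ell=f_\ell\cdot1_{\mathcal G}\cdot(1_{W_\ell}\circ G_T)\cdot(1_{W_\ell}\circ G_{-T})$$
satisfy $\sum_\ell\int g_\ell\ge\gamma R/2$.

*Step 2: counting corners.* Let $\mathbb E_\pm$ be conditional expectation with respect to the partition of $S\mathcal M$ into the images of the arcs under $G_{\mp T}$. With the convention $0/0=0$,
$$\int\frac{g_\ell}{\mathbb E_\pm g_\ell}=|\{\mathbb E_\pm g_\ell>0\}|\le|W_\ell| .$$
As in the path counting lemma of Katz and Tao [9], Hölder's inequality gives
$$\Big(\sum_\ell\int g_\ell\Big)^3\le\Big(\sum_\ell\int g_\ell\,\mathbb E_+g_\ell\,\mathbb E_-g_\ell\Big)\Big(\sum_\ell|W_\ell|\Big)^2 .$$
By (5.1), the first factor on the right is $\gtrsim R/S_j$.

Let $H^\pm_u=G_{\mp T}\circ\mathrm{Rot}_u\circ G_{\pm T}$, where $\mathrm{Rot}_u$ rotates the fibers by the angle $u$. Let $A_\pm F$ be the average of $F\circ H^\pm_u$ over $|u|\le2\pi\delta$. This average does not depend on the orientation of the fibers, which may thus be chosen locally. The operators $A_\pm$ are symmetric, and $\mathbb E_\pm F\le2A_\pm F$ for $F\ge0$. Since $g_\ell\le1_{\mathcal G}$ and $g_\ell\le f_\ell$, we obtain
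$$\frac R{S_j}\lesssim\sum_\ell\int1_{\mathcal G}\,A_+f_\ell\,A_-f_\ell=\sum_\ell\int f_\ell\;A_-(1_{\mathcal G}A_+f_\ell). \tag{5.2}$$

*Step 3: the parallelepiped.* Suppose that $A_-(1_{\mathcal G}A_+f_\ell)(z')\ne0$. Then $z'=H^-_uz_0$ for some $z_0\in\mathcal G$ and $|u|\le2\pi\delta$. Consider
$$\Psi(t,u_+,u_-)=G_tH^+_{u_+}H^-_{u_-}z_0,\qquad|t|\le\Lambda\delta,\quad|u_\pm|\le4\pi\delta .$$
Use the orthonormal frame at $z_0$ given by the flow, horizontal normal, and vertical directions. Up to signs, the columns of $d\Psi(0)$ are $(1,0,0)$ and $(0,Y_\pm(0),Y_\pm'(0))$. Its determinant is the Wronskian of $Y_+$ and $Y_-$, which has modulus $|Y_-(T)|\ge\Theta$.

Thus $\|d\Psi(0)\|\lesssim\Lambda$ and $\|d\Psi(0)^{-1}\|\lesssim1+\Lambda/\Theta$. The second derivatives of $\Psi$ are $\mathcal O(e^{CT})$. For $C_1$ large, it follows that $\Psi$ is injective on its box, with Jacobian at least $\Theta/2$ and image in $B(z_0,C\Lambda\delta)$. Changing variables gives
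$$A_-(1_{\mathcal G}A_+f_\ell)(z')\lesssim\frac1{\Lambda\delta^3}\int q_\ell\circ\Psi\lesssim\frac1{\Lambda\Theta\delta^3}\int_{B(z_0,C\Lambda\delta)}q_\ell .$$

Insert this in (5.2). Since $f_\ell(z')$ is an average of $q_\ell$ along the flow over points within $(C+1)\Lambda\delta$ of $z_0$, we find
$$\Lambda\Theta\delta^2/S_j\lesssim\sum_\ell\iint_{\mathcal N}q_\ell(z')q_\ell(z'')\,dz'\,dz'' .$$
The density of $\mu_\nu$ is $\gtrsim\delta\sum_Iq_{(\nu,I)}$. Hence the right side is $\lesssim\Gamma_j(\mathcal N)$. ∎

On a flat torus $\Lambda$ and $\Theta$ both grow linearly in $T$, and Lemmas 4.2 and 5.1 are compatible with bounded ranks. Along an unstable geodesic, $\Theta$ grows roughly like $\Lambda^2$.

**Theorem 5.2.** *Suppose that the geodesic flow of $\mathcal M$ has positive entropy with respect to Liouville measure. There are $\varepsilon_0,c>0$ depending only on $\mathcal M$, and for each $C_0$ there are $\eta>0$ and $m_0$, such that*
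$$\mathcal C_\varepsilon\ge m^{1+c}$$
*for all $\varepsilon\le\varepsilon_0$, all $m\ge m_0$, every eigenbasis, and all $(C_0,\eta)$-admissible points and trees.*

*Proof.* By Ruelle's inequality [1], there are $\beta>0$ and an invariant set $\mathcal A$ of positive measure on which the top Lyapunov exponent lies in $[\beta,1.1\beta]$. Fix $0<\gamma<|\mathcal A|$, and choose $\varepsilon_0$ and $\eta$ so that $\varepsilon_1^2\le\gamma/25$.

For almost every $z\in\mathcal A$, Oseledets' theorem [1] provides unstable and stable Jacobi fields $Y^u,Y^s$, which we normalize to have Wronskian one. The ratio $|Y^u(T)|/|(Y^u(T),(Y^u)'(T))|$ depends only on $G_Tz$, so its distribution is independent of $T$. It is almost everywhere nonzero, by Fubini's theorem and the fact that the zeros of $Y^u$ are isolated. The same applies to $Y^s$ at time $-T$.

Hence, for all large $T$, there is a subset $\mathcal G\subset\mathcal A$ of measure at least $\gamma$ on which
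$$|Y^u(T)|,\ |Y^s(-T)|\ge e^{0.95\beta T},\qquad|Y^u(-T)|,\ |Y^s(T)|\le1,$$
and on which the solution operators of the Jacobi equation from $0$ to $\pm T$ have norm at most $e^{1.2\beta T}$. These are $2\times2$ matrices of determinant one, so their inverses obey the same bound. Also,
$$|Y_-(T)|=|Y^u(T)Y^s(-T)-Y^s(T)Y^u(-T)|\ge e^{1.8\beta T}.$$
Thus $\mathcal G$ consists of good vectors, with $\Lambda=e^{1.2\beta T}$ and $\Theta=e^{1.8\beta T}$.

Take $j=\lfloor c_0\log_2m\rfloor$. If $S_j>m^{c_0}$ we are done, so assume (3.4). Let $T=c_1\log R$, with $c_1>0$ small enough for Lemma 5.1 to apply. Combining that lemma with Lemma 4.2 for $\rho=2C_2\Lambda\delta$ gives
$$\Lambda\Theta\delta^2/S_j\lesssim\Gamma_j(\mathcal N)\lesssim\Lambda^2\delta^2S_j .$$
So $S_j^2\gtrsim\Theta/\Lambda=R^{0.6\beta c_1}$. Since $\mathcal C_\varepsilon\ge m(S_j-1)$, the result follows. ∎

We turn to conjugate points. Near a geodesic with conjugate points, every other geodesic must cross it. A crossing at angle $\alpha$ contributes about $1/\alpha$ to the squared $L^2$ norm of the spatial density. This is the mechanism of Kaufman's proof of the projection theorem [10]. Ledrappier and Lindenstrauss [11] used it to show that invariant measures of finite energy have square integrable projections. We need an inequality in the opposite direction.

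**Lemma 5.3.** *Let $Z\subset S\mathcal M$ be compact, and suppose that each $z\in Z$ has a conjugate point at some positive time. There are a neighborhood $Z'$ of $Z$ and $\rho_0>0$ such that*
$$\iint_{z\in Z',\ \operatorname{dist}(z,z')\le\rho_0}\frac{d\Gamma_j(z,z')}{\operatorname{dist}(z,z')^2+\delta^2}\lesssim S_j .$$

*Proof.* Zeros of nontrivial Jacobi fields are simple. So there are a compact neighborhood $Z''$ of $Z$ and a time $T_0$ such that every $z\in Z''$ has a conjugate time in $(0,T_0)$. By Sturm's separation theorem, every nontrivial Jacobi field along such a geodesic has a simple zero in $[0,T_0]$.

Let $z\in Z''$, and let $z''$ be at a small distance $d$ from $z$. In Fermi coordinates along the geodesic of $z$, the geodesic of $z''$ is a graph $y(t)$ over $[-\frac12,T_0+\frac12]$. Put $d_0=|y(0)|+|y'(0)|\lesssim d$. If $d_0\ne0$, then $y/d_0$ is within $\mathcal O(d_0)$ of a Jacobi field with normalized initial data. By compactness, all such fields take values of both signs with modulus bounded below. Hence there is $\rho_1>0$ such that, whenever $d\le\rho_1$, the two geodesics meet at times in $[-1,T_0+1]$, at an angle $\mathcal O(d)$. This also holds when $d_0=0$.

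Fix $s_0<1$ smaller than half the injectivity radius. For $z\in Z''$ and any $z'$, put
$$d_\perp=\min_{|s|\le s_0}\operatorname{dist}(z,G_sz'),$$
and let the minimum be attained at $s_*$. Then $\operatorname{dist}(z,G_sz')\ge\max(d_\perp,|s-s_*|/2)$ for $|s|\le s_0$. If $d_\perp\le\rho_1$, we claim that
$$\int_{-s_0}^{s_0}\frac{ds}{\operatorname{dist}(z,G_sz')^2+\delta^2}\lesssim\frac1{d_\perp+\delta}\lesssim\frac1{\delta^2}\iint_{|t|,|t'|\le T_0+3}1_{\{\operatorname{dist}(x(G_tz),x(G_{t'}z'))\le\delta\}}\,dt\,dt' . \tag{5.3}$$
The first inequality follows by integration. For the second, apply the previous paragraph to $z''=G_{s_*}z'$. Starting from their meeting point, the two geodesics stay within $\delta/2$ of each other for a time $\gtrsim\delta/(d_\perp+\delta)$. One may then vary $t'$ by a further $\delta/2$.

Choose a neighborhood $Z'$ of $Z$ with closure in the interior of $Z''$. Shrink $\rho_1$ so that $\operatorname{dist}^2$ is smooth at distances up to $\rho_1$, and let $\rho_0=\rho_1/2$. Let $F$ be $(\operatorname{dist}^2+\delta^2)^{-1}$ times a smooth cutoff which is supported in $\{z\in Z'',\ \operatorname{dist}\le\rho_1\}$ and equals one on the domain of integration in the lemma.

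By (3.5), averaging $F$ over $G_s$ in its second variable changes $\Gamma_j(F)$ negligibly. Apply (5.3), and majorize the indicator there by a smooth function of the base points supported at distances up to $2\delta$. Using (3.5) once more removes the flows $G_t$ and $G_{t'}$. Lemma 4.2 then gives $\Gamma_j(F)\lesssim\delta^{-2}\cdot\delta^2S_j$. ∎

The integral in Lemma 5.3 receives a contribution from every coarser level of the tree.

**Theorem 5.4.** *Suppose that $\mathcal M$ has conjugate points. There is $\varepsilon_0>0$ depending only on $\mathcal M$, and for each $C_0$ there are $\eta,c>0$ and $m_0$, such that*
$$\mathcal C_\varepsilon\ge c\,m(\log m)^{3/2}$$
*for all $\varepsilon\le\varepsilon_0$, all $m\ge m_0$, every eigenbasis, and all $(C_0,\eta)$-admissible points and trees.*

*Proof.* The vectors with a conjugate point at positive time form a nonempty open set. Let $Z$ be a compact subset of measure $\gamma>0$, and choose $\varepsilon_0$ and $\eta$ so that $\varepsilon_1^2\le\gamma/25$. Fix $T>0$ so small that every vector is $(T,2,T)$-good.

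Put $J=\lfloor c_0\log_2m\rfloor$. We may assume (3.4) for all $j\le J$, as otherwise we are done. Let $j_0$ be a large constant, and let $j_0\le i\le j\le J$.

Take a maximal $2^{-i}$-separated subset of $Z$, and let $B_l$ be the balls of radius $(2C_2+1)2^{-i}$ about its points. These balls have bounded overlap. For $j_0$ large, they lie in $Z'$ and have diameter at most $\rho_0$. The sets $B_l\times B_l$ cover the set $\mathcal N$ of Lemma 5.1 at depth $i$, with $\mathcal G=Z$. Hence
$$\frac{4^{-i}}{S_i}\lesssim4^i\sum_{\nu\text{ at depth }i}\sum_l\mu_\nu(B_l)^2\le4^j\sum_{\nu\text{ at depth }j}\sum_l\mu_\nu(B_l)^2 .$$
The second inequality is Cauchy–Schwarz, since $\mu_\nu$ is additive and a node at depth $i$ has at most $4^{j-i}$ descendants at depth $j$.

By bounded overlap, the right side is
$$\lesssim\Gamma_j\{z\in Z',\ \operatorname{dist}(z,z')\le(4C_2+2)2^{-i}\}.$$
Multiply by $4^i$, sum over $i$, and apply Lemma 5.3. This gives
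$$\sum_{i=j_0}^j\frac1{S_i}\lesssim S_j .$$

Let $\Sigma=\sum_{j\le J}S_j$. Summing over $J/2\le j\le J$ and using Cauchy–Schwarz,
$$\Sigma\gtrsim J\sum_{j_0\le i\le J/2}\frac1{S_i}\gtrsim\frac{J^3}\Sigma .$$
Thus $\Sigma\gtrsim J^{3/2}$. Since $\mathcal C_\varepsilon\ge m(\Sigma-J-1)$, the result follows. ∎

**Remark 5.5.** The tolerance need not be very small. If $K>0$ everywhere, we may take $Z=S\mathcal M$. If $K<0$ everywhere, the flow is ergodic and $\mathcal A$ has full measure. In both cases the corresponding theorem holds with any $\varepsilon_0<1/5$.

Say that $\mathcal M$ has an *FFT-like butterfly* if there is $C_0$ such that, for every fixed $\varepsilon,\eta\in(0,1)$, some eigenbases and some $(C_0,\eta)$-admissible points and trees achieve $\mathcal C_\varepsilon=\mathcal O(m\log m)$.

**Corollary 5.6.** *A surface with an FFT-like butterfly has no conjugate points and zero Liouville entropy. If $\mathcal M$ has nonnegative Euler characteristic, or has no focal points (for example, if $K\le0$), then it has an FFT-like butterfly if and only if it is flat.*

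*Proof.* The first claim follows from Theorems 5.2 and 5.4. Flat surfaces have FFT-like butterflies by Lemma 2.2, using a uniform grid and a quadtree on a fundamental domain.

By Hopf's theorem [8], a closed surface without conjugate points has total curvature at most zero, with equality only if it is flat. This settles the case of nonnegative Euler characteristic. By Pesin's theorem [14], a closed surface of negative Euler characteristic without focal points has positive Liouville entropy. This settles the remaining case. ∎

## 6. Discussion

We have shown that, for admissible trees, no change of eigenbasis or regrouping of eigenfunctions restores the complementary low-rank property on a surface with conjugate points or positive Liouville entropy. In the second case the ranks grow like a power of $m$. Learned frequency trees may still improve the prefactor or the exponent on such a surface, but they cannot make the factorization quasilinear.

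The classification is incomplete in one respect. Our arguments do not decide the case of a surface with negative Euler characteristic, no conjugate points, and zero Liouville entropy. Such metrics form a nowhere dense set in the $C^2$ topology, because the interior of the set of metrics without conjugate points consists of Anosov metrics [16]. We also do not treat surfaces with boundary.

The bounds concern butterfly factorizations with dense transfer matrices and shape-regular cells, and say nothing about other algorithms. They apply to the Fiedler trees of [2] whenever the cells satisfy condition 3. They do not apply to methods based on separation of variables, such as the spherical harmonic transform of [19].

Finally, the exponent $c$ in Theorem 5.2 is small, and we do not claim that the power $3/2$ in Theorem 5.4 is sharp. It would be interesting to determine whether any frequency tree on a hyperbolic surface improves on the exponent obtained by grouping by eigenvalue.
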